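# A Polynomial Additive Gap for Directed Non-Bifurcated Network Loading

Claude

*Autonomous unpublished manuscript*

**Abstract**

Network loading problems ask for cheapest integer edge capacities that allow a set of commodities to be routed. If commodities may be split, or if the two directions of an edge share its capacity, the optimum exceeds the LP value by at most the cost of one capacity unit per edge. We study the remaining model, where each commodity takes a single path and a capacity unit serves both directions separately.

For networks with $n$ nodes and all demands equal to one capacity unit, we show that the gap can reach the cost of $\Omega(n^{1/22})$ units per edge, and that it never exceeds $O(\sqrt n)$ units per edge. The lower bound survives the addition of all edge capacity inequalities, all inequalities from cut relaxations, and all inequalities valid for the splittable problem. Adding every valid inequality with at most $k$ capacity variables still leaves $\Omega(k^{-10}n^{1/22})$ units per edge, provided that $n/k^{15}$ exceeds a constant. Unless $\mathcal{NP}=\mathcal{ZPP}$, no polynomial time algorithm estimates the optimum within $n^{1/22-\varepsilon}$ units per edge, for any fixed $\varepsilon>0$. Polynomial additive lower bounds for integer multicommodity flow in undirected graphs follow.

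*Keywords: network design, integrality gap, valid inequalities, discrepancy*

## 1 Introduction

In a network loading problem, capacity is bought in integer amounts on the edges of a graph so that given commodities can be routed simultaneously. Routing is *bifurcated* if a commodity may be spread over several paths, and *non-bifurcated* otherwise. Capacity is *undirected* if it must cover the sum of the loads in the two directions of an edge. It is *directed* (also called bidirected) if it must cover only the larger of the two.

Van Hoesel, Koster, van de Leensel and Savelsbergh [16] study both non-bifurcated models through the polytope of a single edge. They derive classes of facets, relate them to the network polytope, and report substantially better LP bounds for the directed model. They end by suggesting that larger structures, such as cuts, may give further gains. Single edge relaxations were developed further by Atamtürk and Rajan [4], Chen et al. [10], and Greening et al. [14]. For cut-based inequalities in the bifurcated case, see Bienstock and Günlük [6] and Raack et al. [19]. Atamtürk and Günlük [3] compare the capacity models for bifurcated routing.

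In this paper we ask how close to the optimum such inequalities can be guaranteed to come. We measure the error in capacity units per edge, that is, we divide it by the sum of the edge costs. In three of the four models, the plain LP already has error at most one. We show that in the directed non-bifurcated model the error can grow as a power of the number $n$ of nodes, even with unit demands. Edge and cut relaxations do not repair this. Neither does any bound computable in polynomial time, unless $\mathcal{NP}=\mathcal{ZPP}$.

The closest earlier results concern rounding a fractional flow within given capacities. An additive error proportional to the largest demand suffices for a single source [12] and on rings [21]. In general graphs with unit demands and integer capacities, a factor $O(\log n/\log\log n)$ suffices [20]. The known hardness factors are of order $\log\log n/\log\log\log n$ in undirected graphs [2] and $\log n/\log\log n$ in digraphs [11]. Bodwin et al. [7] show that systems of unique shortest paths can have hereditary discrepancy $n^{1/4}$, up to logarithmic factors. Their paths are prescribed, whereas our commodities may take detours to correct an imbalance. We know of no earlier polynomial additive lower bound in undirected networks with unrestricted routes.

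Our construction uses several known ideas. Paths are made unique by alternating steps in convex position, as in Hesse [15] and Lu et al. [18]. Combining long edges with dense gadgets at the nodes comes from Abboud and Bodwin [1]. The eigenvalue estimate is in the spirit of Chazelle and Lvov [9]. Amplifying a hard instance with a matrix of high discrepancy is an idea of Charikar, Newman and Nikolov [8].

Section 2 gives the model and the upper bounds. Section 3 introduces small disjoint paths instances, called templates. Section 4 builds a network in which many copies of a template share edges and detours have limited effect. Section 5 shows that the errors of the copies cannot cancel. The consequences for valid inequalities and for algorithms follow in Sections 6 and 7.

## 2 The Model and Upper Bounds on the Gap

Let $G=(V,E)$ be an undirected graph with $n$ nodes and edge costs $c_e\ge0$, and let $c(E)=\sum_e c_e$. Each edge $\{i,j\}$ has two arcs $(i,j)$ and $(j,i)$. A commodity $q\in Q$ has a source $s^q$, a sink $t^q$ and a demand $d^q$, measured in capacity units. Several commodities may have the same endpoints. The directed non-bifurcated model is

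$$\min\ \sum_{e\in E}c_ex_e \tag{1}$$

$$\text{s.t.}\quad f^q\text{ is a flow of value one from }s^q\text{ to }t^q\qquad\forall q\in Q \tag{2}$$

$$x_e\ge\sum_q d^qf^q_{ij},\qquad x_e\ge\sum_q d^qf^q_{ji}\qquad\forall e=\{i,j\}\in E \tag{3}$$

$$f\text{ binary},\qquad x\text{ integer}. \tag{4}$$

Let OPT be its value. A *bifurcated solution* has $x$ integer and $0\le f\le1$. Let LP be the value when the integrality of $x$ is dropped as well. We do not require $G$ to be connected, since components can be joined by unused bridges of cost zero.

A *routing* assigns a simple path $P^q$ to each commodity. Removing cycles does not increase any load, so OPT is attained by a routing. Suppose that all demands are one, and let $\ell_{ij}$ count the paths on arc $(i,j)$. The cost of the routing is then

$$\sum_{e=\{i,j\}}c_e\max\{\ell_{ij},\ell_{ji}\}=\frac12\sum_q c(P^q)+\frac12\sum_{e=\{i,j\}}c_e|\ell_{ij}-\ell_{ji}|. \tag{5}$$

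Averaging the two constraints (3) similarly gives $\mathrm{LP}\ge\frac12\sum_q\operatorname{dist}(s^q,t^q)$, with distances taken with respect to $c$.

**Proposition 2.1** *In both bifurcated models, and in the undirected non-bifurcated model, the optimum exceeds the value of the LP relaxation by at most $c(E)$.*

**Proof.** In a bifurcated model, round up an optimal LP capacity vector. In the undirected model, the LP has an optimal solution that sends each commodity along one shortest path, so rounding up works there too. ■

For the remaining model we combine the bitwise rounding of [17] with a theorem of Bansal et al. [5]. Their theorem implies that vectors of Euclidean norm at most one admit random signs such that every coordinate of the signed sum has second moment at most 40.

**Proposition 2.2** *If $d^q\le1$ for all $q$, then $\mathrm{OPT}\le\mathrm{LP}+20\sqrt n\,c(E)$.*

**Proof.** Decompose an optimal LP flow into simple paths, discarding cycles. For large $t$, the path weights can be changed into multiples of $2^{-t}$, still summing to one for each commodity, while changing each arc load by at most one.

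Suppose that all weights are multiples of $2^{-j}$, with $j\ge1$. Each commodity has an even number of paths whose weight is an odd multiple. Pair these paths. To a pair $P,P'$ of commodity $q$ associate $d^q$ times the difference of their arc incidence vectors. This vector has norm at most $\sqrt{2n}$. Choose signs by the cited theorem, and move weight $2^{-j}$ within each pair according to its sign. The weights become nonnegative multiples of $2^{-(j-1)}$. The expected absolute change of each arc load is at most $2^{-j}\sqrt{80n}$.

After the steps $j=t,\dots,1$ we have a routing, and the expected absolute change on each arc during these steps is at most $9\sqrt n$. Counting both arcs, the initial perturbation and the final rounding up, an edge needs at most $18\sqrt n+2$ additional units in expectation. ■

## 3 Templates

In this section we describe the instances whose infeasibility will be amplified.

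**Definition 3.1** *A template consists of a digraph and $h$ pairs of nodes. The digraph has node layers $0,\dots,K$, no isolated nodes, and possibly parallel arcs. Each arc goes from one layer to the next, and exactly $h$ arcs leave each of the layers $0,\dots,K-1$. Each pair has its source in layer $0$ and its sink in layer $K$, and is joined by a directed path. The size of the template is its number of arcs, $\sigma=hK$.*

A *path system* chooses one directed path for each pair. A template is *solvable* if it has an arc-disjoint path system. Such a system uses every arc exactly once. A *fractional solution* gives each pair a probability distribution on its paths so that every arc has expected load one.

The first family of templates is unsolvable, but its defect can be moved to many different places.

**Proposition 3.1** *For every $N\ge2$ there is an unsolvable template of size $12N$ with a fractional solution $\pi$ and disjoint arc sets $F_0,\dots,F_{N-1}$ having the following property. For each $j$ there is a random path system in which the path of each pair is distributed according to $\pi$, and every arc outside $F_j$ always has load one.*

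**Proof.** Take nodes $s^*,t^*$, nodes $s_j,t_j$ with indices modulo $N$, and nodes $m_i,m'_i$ with indices modulo $2N$. For each $i$ modulo $2N$, introduce the arcs

$$(s_i,m_i),\quad(s^*,m_i),\quad(m_i,m'_i),\quad(m_i,m'_{i+1}),\quad(m'_i,t_i),\quad(m'_i,t^*).$$

The pairs are $(s_j,t_j)$ and $(s_j,t_{j+1})$ for each $j$, together with $2N$ copies of $(s^*,t^*)$. Thus $K=3$ and $h=4N$.

A pair $(s^*,t^*)$ has one path through each of the $4N$ middle arcs. Every other pair has exactly two paths. Let $\pi$ be uniform on the paths of each pair. Then each arc has expected load one.

In a path system, let $z_i\in\{0,1\}$ indicate that the pair $(s_i,t_i)$ uses $(m_i,m'_i)$. Let $z'_i$ indicate that the pair $(s_i,t_{i+1})$ uses $(m_i,m'_{i+1})$. We have

$$z_i+z_{i+N}=z'_i+z'_{i+N}=1. \tag{6}$$

The loads of $(s_i,m_i)$ and $(m'_{i+1},t_{i+1})$ are $z_i+z'_i$ and $z'_i+z_{i+1}$. If all these loads were one, then $z$ would be constant, contradicting (6). Hence the template is unsolvable.

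Let $F_j$ consist of the four arcs entering $m_j$ or $m_{j+N}$. Choose $z$ to be the indicator of $\{j+1,\dots,j+N\}$ or of its complement, each with probability $1/2$. Put $z'_i=1-z_{i+1}$. Then (6) holds. Assign the $2N$ unused middle arcs to the pairs $(s^*,t^*)$ by a uniformly random bijection. The path of each pair is now distributed according to $\pi$.

All middle arcs and all arcs into the last layer have load one. The two arcs entering $m_i$ have loads $1+z_i-z_{i+1}$ and $1-z_i+z_{i+1}$. These equal one unless $i\in\{j,j+N\}$. ■

The second family comes from the following $\mathcal{NP}$-complete problem.

ACYCLIC DISJOINT PATHS (see Even, Itai and Shamir [13])
INSTANCE: An acyclic digraph and a list of source–sink pairs.
QUESTION: Can the pairs be joined by arc-disjoint directed paths?

**Proposition 3.2** *Deciding whether a template is solvable is $\mathcal{NP}$-hard.*

**Proof.** We use a standard Eulerian completion. For a node $\nu$ of the given digraph, let $\delta(\nu)$ be its outdegree minus its indegree, plus the number of pairs ending at $\nu$, minus the number starting there. Add nodes $s^*,t^*$. Add $\delta(\nu)$ arcs $(s^*,\nu)$ if $\delta(\nu)>0$, and $-\delta(\nu)$ arcs $(\nu,t^*)$ if $\delta(\nu)<0$. Add one pair $(s^*,t^*)$ for every arc leaving $s^*$.

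The original pairs cannot use the new arcs. If they have arc-disjoint paths, then the remaining arcs are balanced at every node except $s^*$ and $t^*$. These arcs therefore decompose into paths for the new pairs. So the answer is unchanged.

Place the nodes in layers $1,\dots,K-1$ in topological order, and subdivide arcs that skip layers. Extend each pair by private paths to a new source in layer $0$ and a new sink in layer $K$. Delete isolated nodes. All inner nodes now have equal indegree and outdegree, so the number of arcs between consecutive layers equals the number of pairs. The result is a template, unless some pair has no path. In that case the answer is negative, and we output a template from Proposition 3.1. ■

## 4 From Templates to Network Loading Problems

Fix a template of size $\sigma=hK$ and an integer $r\ge2$. Write $[r]=\{0,\dots,r-1\}$, and define

$$\mu=(240\sigma)^2,\qquad L=\mu r,\qquad T=KL,\qquad\Gamma=(\mathbb Z_{Tr})^3\times\mathbb Z_{3Tr^2}.$$

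We call the elements of the group $\Gamma$ *positions*. For $\alpha\in[r]$, let

$$g_1(\alpha)=(\alpha,0,0,\alpha^2),\qquad g_2(\alpha)=(0,\alpha,0,\alpha^2),\qquad g_3(\alpha)=(0,0,\alpha,\alpha^2).$$

For $w\in[r]^3$, let $g(w)=g_1(w_1)+g_2(w_2)+g_3(w_3)=(w,\|w\|_2^2)$.

### 4.1 The Graph

A *round* is a graph with five levels of nodes, denoted by $\mathrm{entry}(y)$, $\mathrm{in}(y,\alpha)$, $\mathrm{out}(y,\alpha)$, $\mathrm{mid}(y)$ and $\mathrm{exit}(y)$, where $y\in\Gamma$ and $\alpha\in[r]$. For all $y\in\Gamma$ and $\alpha,\beta\in[r]$ it has the following edges.

| Lower end | Upper end | Type | Cost |
|---|---|---|---|
| $\mathrm{entry}(y)$ | $\mathrm{in}(y+g_1(\alpha),\alpha)$ | trunk | $T$ |
| $\mathrm{in}(y,\alpha)$ | $\mathrm{out}(y,\beta)$ | switch | $1$ |
| $\mathrm{out}(y,\beta)$ | $\mathrm{mid}(y+g_2(\beta))$ | trunk | $T$ |
| $\mathrm{mid}(y)$ | $\mathrm{exit}(y+g_3(\alpha))$ | trunk | $T$ |

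The switch edges form disjoint complete bipartite graphs, which we call *switches*. For each position there are $r^2$ switch edges and only $3r$ trunk edges. This allows trunk edges to be expensive without greatly increasing $c(E)$.

A *block* consists of $L$ rounds in series, with $\mathrm{exit}(y)$ of one round identified with $\mathrm{entry}(y)$ of the next. The graph $G$ has a node $(\nu,y)$ for each template node $\nu$ and each $y\in\Gamma$. Each template arc $a=(\nu,\nu')$ receives its own block, whose first entry nodes are the $(\nu,y)$ and whose last exit nodes are the $(\nu',y)$.

Thus $G$ is a simple graph with levels $0,\dots,4T$. Every edge joins consecutive levels, and its type depends only on these levels. We number the rounds $1,\dots,T$ according to their height. An upward path through a round is specified by its entry position and a triple $w\in[r]^3$, and it adds $g(w)$ to the position.

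A *line* is a pair $\omega=(u,v)\in\Gamma\times[r]^3$. Let $M=r^3|\Gamma|$ be the number of lines. The graph contains $\sigma L$ rounds in total, and $|\Gamma|=3(K\mu)^4r^9$. Therefore

$$|V|\le\sigma L(2r+3)|\Gamma|\le12(\sigma\mu)^5r^{11}, \tag{7}$$

$$c(E)=\sigma L(r^2+3rT)|\Gamma|\le4\sigma^2\mu^2M. \tag{8}$$

Let $a$ be a template arc leaving layer $i$, and let $\omega=(u,v)$ be a line. Denote by $P(a,\omega)$ the upward path through block $a$ that starts at position $u+iLg(v)$ and uses the triple $v$ in every round. Along a directed template path $R$ from layer $0$ to layer $K$, these pieces form a path $P(R,\omega)$ from position $u$ to position $u+Tg(v)$.

**Lemma 4.1** *Let $\omega=(u,v)$ be a line. Every upward path from $(s,u)$ in level $0$ to $(t,u+Tg(v))$ in level $4T$ equals $P(R,\omega)$ for some directed template path $R$ from $s$ to $t$.*

**Proof.** The blocks visited determine $R$. The triples $w^1,\dots,w^T$ used by the path satisfy $\sum_jg(w^j)=Tg(v)$ in $\Gamma$. As integers, all coordinates on both sides are nonnegative and smaller than their moduli. Hence the equality holds in $\mathbb Z^4$, and

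$$\sum_j\|w^j-v\|_2^2=\sum_j\|w^j\|_2^2-2v\cdot\sum_jw^j+T\|v\|_2^2=0.$$

So every triple equals $v$. ■

For a template arc $a$, let $H_a$ be the 0–1 matrix whose rows are the switch edges of block $a$ and whose columns are the lines. Its entry $(e,\omega)$ is one if $e\in P(a,\omega)$.

**Lemma 4.2** *The matrix $H_a$ has $L$ ones in every column and $r$ ones in every row. Two distinct columns have at most one common nonzero row.*

**Proof.** In round $j$, the line $(u,v)$ uses exactly one switch edge. It joins $\mathrm{in}(y,v_1)$ to $\mathrm{out}(y,v_2)$, where

$$y=u+(j-1)g(v)+g_1(v_1). \tag{9}$$

This gives the column sums. A switch edge determines $v_1$ and $v_2$, and each choice of $v_3$ then determines $u$. This gives the row sums.

Suppose that $(u,v)$ and $(u',v')$ share switch edges in rounds $j\ne j'$. Then $v_1=v'_1$ and $v_2=v'_2$. The third coordinate of (9) gives $(j-j')(v_3-v'_3)\equiv0\pmod{Tr}$. This product has absolute value less than $Tr$, so $v=v'$. Now (9) gives $u=u'$. ■

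### 4.2 The Commodities

Let $J$ be a set of lines. For an edge $e$ of block $a$, let $b_e$ be the number of $\omega\in J$ with $e\in P(a,\omega)$.

**Definition 4.1** *The instance $I(J)$ consists of $G$ and the following commodities, all of demand one.*

*(i). For every template pair $(s,t)$ and every $\omega=(u,v)\in J$, there is a long commodity from $(s,u)$ to $(t,u+Tg(v))$. Its standard paths are the paths $P(R,\omega)$, where $R$ is a directed template path from $s$ to $t$.*

*(ii). For every edge $e$, there are $b_e$ short commodities from the upper end of $e$ to its lower end. Their standard path is $e$ itself.*

Standard paths are shortest paths, because every path must cross all levels between its ends. Put

$$Z=\sum_ec_eb_e=\sigma|J|L(3T+1)=h|J|T(3T+1).$$

The distances of the long commodities sum to $Z$, and so do those of the short commodities. Hence $\mathrm{LP}\ge Z$.

**Proposition 4.1** *A fractional solution of the template yields a bifurcated solution $(b,\bar f)$ of $I(J)$ with cost $Z=\mathrm{LP}$. If the template is solvable, then $\mathrm{OPT}=Z$.*

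**Proof.** For each $\omega\in J$, give $P(R,\omega)$ the weight that the template solution gives to $R$. The upward load of every edge $e$ is then $b_e$. Routing the short commodities directly gives downward load $b_e$. If the template solution is integral, so are the flows. ■

The *detour* of a path is its cost minus the distance between its ends. A *switch arc* is either orientation of a switch edge. The next lemma shows that any departure from the standard paths has to be paid for.

**Lemma 4.3** *Let $P$ be a simple path for a commodity of $I(J)$, with detour $\Delta$. The commodity has a standard path $P'$ such that at most $2\Delta$ switch arcs belong to exactly one of $P$ and $P'$.*

**Proof.** Call a step *backward* if it goes down for a long commodity, or up for a short one. Let $P$ have $\theta$ backward trunk steps and $\varphi$ backward switch steps. Each backward step forces one additional forward step between the same two levels. Hence

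$$\Delta=2T\theta+2\varphi.$$

For the same reason, if standard paths have $p$ switch arcs, then $P$ has $p+2\varphi$. So $P$ differs from any standard path in at most $2p+2\varphi$ switch arcs. We distinguish three cases.

- The commodity is short. If $\Delta=0$, then $P$ is standard. Otherwise $\Delta\ge2$ and $p\le1$, so $2p+2\varphi\le2\Delta$.

- The commodity is long and $\theta\ge1$. Then $p=T$, so $2p+2\varphi\le\Delta$.

- The commodity is long and $\theta=0$. In each round, $P$ enters one switch at an in-node and leaves it at an out-node. Replace the part inside the switch by the direct edge. The resulting path $P'$ is upward, and so it is standard by Lemma 4.1. Replacing a part with $\varphi'\ge1$ backward steps changes at most $2\varphi'+2\le4\varphi'$ switch arcs. The total change is at most $4\varphi=2\Delta$. ■

## 5 Amplifying the Infeasibility of a Template

If the template is unsolvable, the standard paths belonging to any one line create an imbalance in some block. Different lines share switch edges, so their imbalances could cancel. We show that few patterns cancel well, and that a random choice of $J$ excludes all those of large support.

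We use the following estimate. For $t\ge0$ and $0<z\le1/2$,

$$\big|\{\zeta\in\mathbb Z^m:\|\zeta\|_1\le t\}\big|\le\sum_{\zeta\in\mathbb Z^m}z^{\|\zeta\|_1-t}=z^{-t}\Big(\frac{1+z}{1-z}\Big)^m\le z^{-t}e^{3zm}. \tag{10}$$

**Lemma 5.1** *For every template arc $a$, the set*

$$S_a=\big\{\xi\in\mathbb Z^M:\ \|\xi\|_\infty\le\sigma,\ \ \|H_a\xi\|_1\le\mu^{-3/2}M\sqrt r\,\big\}$$

*has at most $2^{M/(8\sigma)}$ elements.*

**Proof.** Write $H=H_a$. By Lemma 4.2, $H$ has $ML/r=\mu M$ rows. Moreover, $H^{\top}H=LI+B$, where $B$ is a symmetric 0–1 matrix with $L(r-1)$ ones in each row. Thus $\operatorname{tr}B^2\le MLr$.

Let $U$ be spanned by the eigenvectors of $H^{\top}H$ with eigenvalue below $L/2$, and let $\Pi$ be the orthogonal projection onto $U$. Each such eigenvalue contributes at least $L^2/4$ to $\operatorname{tr}B^2$. Therefore

$$\dim U\le\frac{4M}{\mu},\qquad\text{and}\qquad\|\zeta\|_2^2\le\|\Pi\zeta\|_2^2+\frac2L\|H\zeta\|_2^2\quad\text{for all }\zeta. \tag{11}$$

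We give each $\xi\in S_a$ two labels. Let $\tau=\sqrt{r/\mu}$. The first label is the integer vector obtained by rounding every coordinate of $H\xi/\tau$ towards zero. Its $\ell_1$-norm is at most $M/\mu$. By (10) with $m=\mu M$ and $z=\mu^{-2}$, the number of first labels is at most

$$\exp\big((2\ln\mu+3)M/\mu\big).$$

Next, cover the ball of radius $\sigma\sqrt M$ about the origin of $U$ by balls of radius $\sqrt{M/\mu}$. The usual volume argument gives a cover with at most $(1+2\sigma\sqrt\mu)^{\dim U}\le\mu^{4M/\mu}$ balls. The second label of $\xi$ is a ball of this cover that contains $\Pi\xi$.

Let $\zeta$ be the difference of two vectors with the same two labels. Every coordinate of $H\zeta$ has absolute value at most $2\tau$, so $\|H\zeta\|_2^2\le4\tau^2\mu M=4rM$. Also $\|\Pi\zeta\|_2^2\le4M/\mu$. Since $\zeta$ is integral, (11) yields

$$\|\zeta\|_1\le\|\zeta\|_2^2\le12M/\mu.$$

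By (10) with $m=M$ and $z=1/\mu$, at most $\exp((12\ln\mu+3)M/\mu)$ vectors share a pair of labels. Multiplying the three bounds gives

$$\ln|S_a|\le\frac{(18\ln\mu+6)M}{\mu}\le\frac{20M}{\sqrt\mu}=\frac M{12\sigma}<\frac{M\ln2}{8\sigma}.$$

■

**Theorem 5.1** *(Amplification Theorem) Suppose that the template is unsolvable, and let $J$ contain each line independently with probability $1/2$. With probability at least $1/2$, the instance $I(J)$ satisfies*

$$\mathrm{OPT}\ge Z+\Phi\,c(E),\qquad\text{where}\quad\Phi=\frac{\sqrt r}{16\sigma^2\mu^{7/2}}=\Omega(\sigma^{-9}\sqrt r). \tag{12}$$

**Proof.** A fixed set of at least $M/(4\sigma)$ lines is contained in $J$ with probability at most $2^{-M/(4\sigma)}$. By Hoeffding's inequality and Lemma 5.1, the following two properties hold except with probability at most $e^{-M/8}+\sigma2^{-M/(8\sigma)}$.

(a) $|J|\ge M/4$.

(b) No vector in any $S_a$ has a support that is contained in $J$ and has at least $M/(4\sigma)$ elements.

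The exceptional probability is below $1/2$, because $M\ge\mu^4$. Assume (a) and (b).

Consider any routing, and let $\Delta$ be the sum of its detours. For a switch edge $e$, let $\eta_e$ be its upward load minus its downward load. Replace every path by a standard path as in Lemma 4.3, and define $\eta'$ in the same way for the new routing. Then $\|\eta-\eta'\|_1\le2\Delta$. By (5), the original routing costs at least

$$Z+\tfrac12\Delta+\tfrac12\|\eta\|_1\ \ge\ Z+\tfrac14\|\eta'\|_1. \tag{13}$$

For each $\omega\in J$, the standard paths of its $h$ long commodities define a path system of the template. Let $\xi_a(\omega)$ be the load of arc $a$ in that system, minus one. Set $\xi_a(\omega)=0$ for $\omega\notin J$. Then $\|\xi_a\|_\infty\le\sigma$. In the new routing the short commodities put downward load $b_e$ on each edge $e$, so the restriction of $\eta'$ to block $a$ is $H_a\xi_a$.

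The template is unsolvable, so every $\omega\in J$ has an arc $a$ with $\xi_a(\omega)\ne0$. By (a), one of the $\sigma$ vectors $\xi_a$ has at least $M/(4\sigma)$ nonzero entries. By (b), this vector is not in $S_a$. Hence

$$\|\eta'\|_1\ge\|H_a\xi_a\|_1>\mu^{-3/2}M\sqrt r.$$

Together with (13) and (8), this proves (12). ■

## 6 The Strength of Edge and Cut Inequalities

We first define the relaxation associated with a cut. For $W\subseteq V$, keep only the variables of the edges with exactly one end in $W$, together with their constraints (3) and (4). Require the net flow of commodity $q$ out of $W$ to be $1$ if only its source lies in $W$, $-1$ if only its sink does, and $0$ otherwise. We call this set the *cut relaxation* of $W$. Its flow variables are binary, so its valid inequalities may exploit non-bifurcated routing.

**Lemma 6.1** *If all demands are one, every bifurcated solution satisfies all valid inequalities of all cut relaxations.*

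**Proof.** Fix the capacities at their integer values in the bifurcated solution. Apart from its bounds, each flow variable of the cut occurs in one commodity equation and one arc capacity constraint. Negate the columns of the arcs entering $W$, and then the capacity rows of those arcs. The matrix becomes the incidence matrix of a bipartite graph, so it is totally unimodular. All right-hand sides and bounds are integral. The flows on the cut are therefore a convex combination of binary flows that are feasible for the same capacities. ■

**Theorem 6.1** *There are constants $C,\gamma>0$ with the following property. For all integers $k\ge1$ and $n\ge Ck^{15}$, there is an instance of (1)–(4) with unit demands and at most $n$ nodes such that*

$$\mathrm{OPT}\ge\mathrm{LP}+\gamma\,k^{-10}\,n^{1/22}\,c(E),$$

*and whose LP value does not change when all of the following are added together:*

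*(i). all inequalities valid for the bifurcated problem;*

*(ii). all valid inequalities of all cut relaxations;*

*(iii). all inequalities valid for (2)–(4) that contain at most $k$ capacity variables and any number of flow variables.*

**Proof.** Take the template of Proposition 3.1 with $N=k+1$. Then $\sigma\le24k$ and $(\sigma\mu)^5=O(k^{15})$. Let $r$ be the largest integer for which the right-hand side of (7) is at most $n$. If $C$ is large enough, then $r\ge2$ and $r=\Omega((n/k^{15})^{1/11})$. Consequently $\Phi=\Omega(k^{-10}n^{1/22})$. Fix a set $J$ for which (12) holds.

Let $(b,\bar f)$ be the point that Proposition 4.1 obtains from $\pi$. Its cost is $Z=\mathrm{LP}$, which gives the stated gap. It is a bifurcated solution, so it satisfies (i). It satisfies (ii) by Lemma 6.1.

Consider an inequality of type (iii). Its capacity variables belong to at most $k$ blocks. Hence, for some $j$, none of them belongs to a block of an arc in $F_j$. Draw the random path system of Proposition 3.1 for this $j$. Route the long commodities of every line along the corresponding standard paths, route the short commodities directly, and install the least sufficient capacities.

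This gives a random solution $(x,f)$ of (2)–(4). The expectation of $f$ is $\bar f$, and $x_e=b_e$ always holds outside the blocks of $F_j$. Taking expectations in the inequality shows that $(b,\bar f)$ satisfies it. ■

Already for $k=1$, class (iii) contains every valid inequality of the edge capacity polytopes of [16], in one direction or in both. Class (i) contains the cut-set and partition inequalities. Taking $k=\lfloor n^{1/440}\rfloor$ shows that, for large $n$, a gap of $\Omega(n^{1/44})$ units per edge remains after adding all valid inequalities with that many capacity variables.

## 7 Complexity of Closing the Gap

We now turn to arbitrary efficiently computable bounds. The directed non-bifurcated problem was shown to be strongly $\mathcal{NP}$-hard in [16]. The next theorem allows a polynomial error per edge.

**Theorem 7.1** *Fix $\varepsilon>0$. Unless $\mathcal{NP}=\mathcal{ZPP}$, no polynomial time algorithm computes, for every instance of (1)–(4) with unit demands and $n$ nodes, a number within $n^{1/22-\varepsilon}c(E)$ of* OPT.

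**Proof.** We may assume that $\varepsilon<1/22$. Given a template of size $\sigma\ge2$, let $r=\sigma^t$ for an even constant $t$. By (7) and (12),

$$n\le\sigma^{11t+O(1)}\qquad\text{and}\qquad\Phi\ge\sigma^{t/2-O(1)},$$

with absolute constants in the exponents. Choose $t$, depending only on $\varepsilon$, so large that $\Phi>2n^{1/22-\varepsilon}$. Draw $J$ as in Theorem 5.1. The instance $I(J)$ has at most $hM+4\sigma LM$ commodities and can be written down in polynomial time.

Run the supposed algorithm, and accept if its answer is at most $Z+\frac12\Phi c(E)$. By Proposition 4.1, a solvable template is always accepted. By Theorem 5.1, an unsolvable one is rejected with probability at least $1/2$. Proposition 3.2 now gives $\mathcal{NP}\subseteq\mathrm{co}\mathcal{RP}$, which implies $\mathcal{NP}=\mathcal{ZPP}$. ■

Under the same assumption, no class of valid inequalities over which one can optimize in polynomial time guarantees this accuracy.

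The construction also applies to undirected capacities when these are given in advance.

**Corollary 7.1** *Consider commodities of demand one in an undirected graph with integer capacities, where the load of an edge counts both directions.*

*(i). For all large $n$, there is an instance with at most $n$ nodes that has a feasible fractional flow, while every routing exceeds some capacity by $\Omega(n^{1/22})$.*

*(ii). Fix $\varepsilon>0$. Unless $\mathcal{NP}=\mathcal{ZPP}$, no polynomial time algorithm distinguishes $n$-node instances with a feasible routing from those in which every routing exceeds some capacity by more than $n^{1/22-\varepsilon}$.*

**Proof.** Use the graph $G$, the capacities $b$, and only the long commodities of $I(J)$. As in Proposition 4.1, a fractional or integral template solution gives a feasible fractional or integral flow, respectively.

Suppose that (12) holds, and consider any routing of the long commodities. Let $\ell_e^+$ and $\ell_e^-$ be the upward and downward loads, and put

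$$X=\sum_ec_e\max\{\ell_e^++\ell_e^--b_e,\,0\}.$$

The total detour equals $\sum_ec_e(\ell_e^++\ell_e^--b_e)$, which is at most $X$. As in Lemma 4.3, it also equals $2\sum_ec_e\ell_e^-$. Adding the short commodities on their standard paths gives a routing of $I(J)$ of cost

$$\sum_ec_e\max\{\ell_e^+,\ b_e+\ell_e^-\}\le Z+X+\sum_ec_e\ell_e^-\le Z+\tfrac32X.$$

Hence $X\ge\frac23\Phi c(E)$, and some capacity is exceeded by at least $\frac23\Phi$. Part (i) follows with the parameters of Theorem 6.1 for $k=1$. Part (ii) follows with the reduction of Theorem 7.1. ■

## 8 Concluding Remarks

For unit demands, the worst additive gap of the directed non-bifurcated model lies between $\Omega(n^{1/22})$ and $O(n^{1/2})$ units per edge, compared with at most one unit in the other three models. We have not determined the exponent. Unequal edge costs are not essential. Replacing each trunk edge by a path of $T$ edges of cost one preserves OPT and LP. For a fixed template from Proposition 3.1, this gives $|E|=O(r^{12})$ and a total gap of $\Omega(|E|^{1+1/24})$.

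The results concern differences rather than ratios, and the capacities in our instances are themselves polynomially large. The networks are also far larger than those tested in [16], so the results are consistent with the gains observed there. It remains open whether the set $J$ can be found deterministically in polynomial time, which would give Theorem 7.1 under the assumption $\mathcal P\ne\mathcal{NP}$.
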